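# Stochastic Gradient Boosting with Exact Greedy Splits: Inconsistency, Exploration, and a Sharp Penalty Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient boosting grows each tree greedily on a random subsample of the data. Existing consistency theorems replace this step by a search over all trees, or assume that it works about as well. We study the greedy step itself, with exact split search on covariates that are not discretized. We first show that stochastic gradient boosting is not universally consistent. For every depth $D\ge2$ there is a finite-variance distribution in dimension $D$ on which Friedman's algorithm, and exact XGBoost with row subsampling and any fixed penalty, do no better than the zero predictor for $\exp(n^c)$ rounds. We then determine when this obstruction disappears, for a version that redraws the subsample at each level of the tree, computes leaf values from all the data, and shrinks the ensemble slightly. At a fixed sampling rate and with polynomially many rounds, this version is universally consistent under an explicit tuning if its ridge penalty satisfies $\lambda_n\log n/n\to\infty$. No such tuning exists if $\liminf\lambda_n\log n/n=0$. For bounded responses and polynomially smaller subsamples, the unpenalized CART criterion suffices. The positive results assume no smoothness, density, noise floor, or weak learning condition.

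## 1 Introduction

Gradient boosting (Friedman, 2001) builds a predictor by repeatedly fitting a shallow tree to the current residuals. Each tree is grown by CART (Breiman et al., 1984), which takes the best available cut at each node without looking ahead. Friedman (2002) proposed growing each tree on a random subsample, and XGBoost (Chen and Guestrin, 2016) added a ridge penalty to the splitting criterion.

Sums of trees of depth $D\ge d$ can approximate every square-integrable function of $d$ variables. With a base learner that finds a nearly optimal tree, this leads to consistency of early-stopped boosting (Zhang and Yu, 2005; Bartlett and Traskin, 2007). CART is not such a learner. If the residual is a pure interaction, no first cut looks useful, although a tree of depth two may fit it perfectly. Klusowski and Siegel (2023) describe the optimization gap of CART within boosting as an open problem, and Ki and Guntuboyina (2026) ask whether the XGBoost algorithm shares the guarantees of the estimator that it approximates.

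Subsampling offers a possible way around the gap. Once the visible signal has been fitted, random fluctuations decide the cuts, and a lucky cut may expose a hidden interaction. Three questions follow. First, does this make stochastic gradient boosting universally consistent? Second, how likely is a lucky cut when the tree may use any threshold, including those that isolate a few extreme observations? Third, can the algorithm wait for such cuts without overfitting?

### 1.1 This paper

Our answers are as follows.

**I. Inconsistency despite subsampling.** For every depth $D\ge2$, there is a distribution in dimension $D$ on which the standard algorithms learn nothing for $\exp(n^c)$ rounds (Theorem 1). The result holds for every learning rate and every way of assigning leaf values.

**II. An exploration bound for greedy trees.** With a fresh subsample at each level, we bound from below the expected gain of a greedy tree whenever some tree is correlated with the residual (Proposition 2). The bound holds for every design and takes the place of a weak learning assumption.

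**III. A sharp penalty threshold.** With per-level sampling, full-sample leaves and ensemble shrinkage, universal consistency at a fixed sampling rate holds when $\lambda_n\gg n/\log n$ and fails when $\lambda_n\ll n/\log n$ (Theorems 3 and 4).

**IV. Consistency of the unpenalized criterion.** For responses in $[0,1]$, the same version with cross-entropy loss and subsamples of size $n^\beta$, $\beta<1$, is consistent for every distribution without any penalty (Theorem 5).

Section 2 defines the algorithm, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

### 1.2 Related work

Biau and Cadre (2021) analyze gradient boosting with exact optimization over trees. Ye and Li (2026) identify the limit of boosting with the risk minimizer over the span of the weak learners, assuming an edge condition and a convergent path. Our Lemma 10 is a finite-time form of their stationarity argument that needs neither assumption. Zozoulenko et al. (2026) obtain rates for Newton boosting under an edge condition. Other analyses change the splitting rule, to softmax selection among random cuts (Dombry and Duchamps, 2022) or to oblique cuts (Zhan et al., 2022). Single CART trees and forests are consistent for additive models (Scornet et al., 2015; Klusowski and Tian, 2021), but greedy forests can fail in general (Biau et al., 2008).

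Several ingredients have earlier sources. The preference of CART for extreme cuts on noise is classical (Breiman et al., 1984; Ishwaran, 2015). Reweighting examples to expose an interaction is the skewing idea of Page and Ray (2003); see also Brutzkus et al. (2020). We use it only as a change of measure inside a proof. Shrinking the ensemble comes from relaxed greedy approximation (Jones, 1992; Barron et al., 2008) and is used in tree boosting by Ustimenko and Prokhorenkova (2021). Entropy bounds for convex hulls were applied to boosting by Blanchard et al. (2003).

## 2 Greedy trees and the boosting framework

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f^*(x)=\mathbb E[Y\mid X=x]$, and let $\|\cdot\|$ be the norm of $L_2(\mathbb P_X)$.

**Definition 1.** An estimator $\widehat F_n$ is *universally consistent* in dimension $d$ if $\mathbb E\|\widehat F_n-f^*\|^2\to0$ for every distribution with $\mathbb EY^2<\infty$.

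A *half-space* is a set $\{x_j\le a\}$ or $\{x_j>a\}$ with $a\in\mathbb R\cup\{\infty\}$. A *cell* is an intersection of $D$ half-spaces, and $\mathcal F_D$ is the linear span of the indicators of cells. If $D\ge d$, then $\mathcal F_D$ contains the indicators of all lower orthants and is dense in $L_2(\mathbb P_X)$.

A *subsample* is a vector $\xi$ of $n$ independent Bernoulli$(\theta)$ variables, with expected size $m=\theta n$. Given residuals $r\in\mathbb R^n$, define
$$
G(A)=\sum_{X_i\in A}\xi_ir_i,\qquad H(A)=\sum_{X_i\in A}\xi_i,\qquad \rho(A)=\frac1n\sum_{X_i\in A}r_i,\qquad \mu(A)=\frac1n\#\{i:X_i\in A\}.
$$
A *cut* of a node $N$ has the two *sides* $A=N\cap\{x_j\le a\}$ and $B=N\cap\{x_j>a\}$. Its score with penalty $\lambda\ge0$ is
$$
\frac{G(A)^2}{H(A)+\lambda}+\frac{G(B)^2}{H(B)+\lambda}, \tag{1}
$$
where $0/0=0$ throughout. The trivial cut $a=\infty$ leaves the node intact. Ties, including the position of a threshold between observations, may be broken by any measurable rule. We write $\alpha=\lambda/m$.

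> **Algorithm 1: Stochastic gradient boosting**
>
> **Data:** loss $L$, depth $D$, rate $\theta$, penalty $\lambda$, learning rate $\nu\in(0,1]$, shrinkage $\kappa\in[0,1]$, and $F_0=0$.
>
> For $t=1,\dots,T$:
>
> 1. Set $F_t^-=F_{t-1}/(1+\nu\kappa)$ and $r_i=-\partial_uL(Y_i,F_t^-(X_i))$.
> 2. Starting from $\mathbb R^d$, grow $D$ levels, splitting each node by a cut that maximizes (1). Use one new subsample *per tree*, or one *per level*.
> 3. Let $h_t$ equal, on each leaf $A$, the *in-bag* value $G(A)/(H(A)+\lambda)$ or the *full-sample* value $\rho(A)/(\mu(A)+\alpha)$.
> 4. Set $F_t=F_t^-+\nu h_t$.

The loss is $L(y,u)=(y-u)^2/2$ unless stated otherwise.

### 2.1 Existing algorithms as instances

Take per-tree sampling, in-bag leaves and $\kappa=0$. This is the exact greedy method of XGBoost with row subsampling. For $\lambda=0$, maximizing (1) is the CART rule, and we obtain the algorithm of Friedman (2002). He draws subsamples of fixed size, which Remark 1 covers.

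### 2.2 A motivating example: noise can explore or distract

Let $Y=(-1)^{x_1+x_2}$ with $X$ uniform on $\{0,1\}^2$. Neither first cut has any population gain. Nevertheless, a chance fluctuation selects one of them, and the second level finds the signal.

Now add rare, extreme covariate values at which $Y$ has large conditional variance. Cuts that isolate these values have large random scores. Observations with equal covariates cannot be separated, so boosting never removes this variance, and each new subsample produces large scores again. These cuts can use up every level of every tree. The penalty $\lambda$ limits the score of a small set, and so decides which of the two effects prevails.

## 3 Theory of greedy stochastic boosting

The dimension and the depth are fixed. The other parameters may depend on $n$.

**Condition 1.** There are constants $\bar\theta<1$ and $0<\beta_0\le\beta\le1$ such that $\theta\le\bar\theta$ and $n^{\beta_0}\le m\le n^\beta$ for all large $n$.

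Every fixed $\theta\in(0,1)$ satisfies this with $\beta=1$.

**Notation.** We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and $[u]_M$ for the truncation of $u$ to $[-M,M]$.

### 3.1 Failure of the standard algorithms

**Theorem 1 (Inconsistency).** *Let $d\ge D\ge2$, $b\in(0,1/2)$ and $\bar\theta<1$. There are constants $c,C>0$ and a distribution with*
$$
f^*\in\mathcal F_D,\qquad \|f^*\|^2\ge0.99,\qquad \mathbb E|Y|^p<\infty\ \text{ for all }0<p<1/b,
$$
*such that the following holds. Run Algorithm 1 with any of its options and $\theta\le\bar\theta$, and set $J=\lfloor\min(m/\lambda,m^{1/4})\rfloor$. With probability at least $1-CT\exp(-cJ^b)$,*
$$
\|F_t-f^*\|^2\ge\|f^*\|^2\qquad\text{for all }t\le T.
$$
*On the same event, the inequality holds for every truncation of $F_t$.*

Under Condition 1 with bounded $\lambda$, the algorithm therefore learns nothing for $\exp(n^{c'})$ rounds, for some $c'>0$. Since the bound holds for all $t$ at once, choosing the stopping time by validation does not help. The case $d=D$ disproves universal consistency in a setting where sums of trees are dense. Taking $b$ near $1/2$ extends the failure to all polynomial $T$ and all $\lambda\le m/(\log n)^{2+\zeta}$, for any $\zeta>0$.

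**Remark 1.** The proof uses only that the predictor in each round is a linear combination of earlier leaves, chosen before the new subsample is drawn. It therefore covers constant initialization, varying learning rates, pruning, momentum and refitting. Sampling exactly $m$ observations is Bernoulli sampling conditioned on an event of probability at least $1/(n+1)$. The theorem thus holds for that scheme with $C$ replaced by $C(n+1)$.

### 3.2 Exploration by subsampling

For a residual vector $r$ and a tree, define the largest correlation and the gain by
$$
V(r)=\max_{\text{cells }A}|\rho(A)|,\qquad Q=\sum_{\text{leaves }A}\frac{\rho(A)^2}{\mu(A)+\alpha}.
$$
We consider two regimes, each with a noise level $z$:

- **(P)** $\|r\|_n\le1$ and $m^{-1/4}\le\alpha\le1$, with $z^2=1/\alpha$;
- **(B)** $\max_i|r_i|\le1$ and $\alpha=0$, with $z^2=\log\log m$.

**Proposition 2 (Exploration).** *For every $\eta\in(0,1]$ there is $C_\eta$, depending only on $(\eta,d,D,\bar\theta)$, with the following property. Fix the covariates and a vector $r$ in regime (P) or (B), and grow a tree with per-level sampling at rate $\theta\le\bar\theta<1$. If $V(r)\ge\eta$ and $m\ge C_\eta$, then*
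$$
\mathbb EQ\ge\frac{\exp(-C_\eta z^2)}{m}.
$$

To see the mechanism, suppose that $r$ is correlated with the intersection of a half-space and a set $S$. If the subsample slightly underrepresents $S$, the interaction appears as a main effect. An imbalance of order $z/\sqrt m$ is enough to overcome the noise, and it has probability at least $e^{-O(z^2)}$. The selected cut then either makes progress by itself or passes an interaction of lower order to one of its children.

### 3.3 The penalty threshold

**Condition 2.** Algorithm 1 uses per-level sampling and full-sample leaves. Its shrinkage is $\kappa=n^{-\gamma}$ for a constant $\gamma>\beta$, and $\nu\kappa T\to\infty$.

**Theorem 3 (Universal consistency).** *Assume Conditions 1 and 2 with $\gamma<1+1/D$. Suppose that $\lambda\le m$ and $\lambda\log n/m\to\infty$, and set $\widehat F_n=[F_T]_{\log n}$. For every distribution with $\mathbb EY^2<\infty$,*
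$$
\limsup_{n\to\infty}\mathbb E\big(Y-\widehat F_n(X)\big)^2\le\inf_{g\in\mathcal F_D}\mathbb E\big(Y-g(X)\big)^2 .
$$
*In particular, $\widehat F_n$ is universally consistent when $D\ge d$.*

One admissible tuning is $\theta=1/2$, $\lambda=m/10$, $\nu=1/10$, $\gamma=1+1/(2D)$ and $T=n^2$. The next result shows that the order of the penalty cannot be reduced.

**Theorem 4 (Sharpness).** *Let $d\ge D\ge2$ and fix $\theta\in(0,1)$. Run Algorithm 1 with full-sample leaves, either sampling option, any sequences $\nu_n$ and $\kappa_n$, and $T_n=n^{O(1)}$. If*
$$
\liminf_{n\to\infty}\lambda_n\log n/n=0,
$$
*then there is a distribution with $\mathbb EY^2\le2$ and $f^*\in\mathcal F_D$ such that*
$$
\limsup_{n\to\infty}\mathbb P\Big(\min_{t\le T_n}\|F_t-f^*\|^2\ge0.99\Big)\ge e^{-d}.
$$
*The same holds after truncation at any level.*

For $D=d\ge2$ and a fixed sampling rate, the two theorems place the threshold at $\lambda_n\asymp n/\log n$.

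### 3.4 Bounded responses

For $Y\in[0,1]$, consider the cross-entropy loss $L(y,u)=\log(1+e^u)-yu$, and let $\psi(u)=1/(1+e^{-u})$. The residuals now lie in $[-1,1]$.

**Theorem 5 (Unpenalized splits).** *Use the cross-entropy loss with $\lambda=0$ and $D\ge d$. Assume Conditions 1 and 2 and $T=o(n/\log n)$. Then*
$$
\mathbb E\|\psi(F_T)-f^*\|^2\to0
$$
*for every distribution on $\mathbb R^d\times[0,1]$.*

One may take $m=n^{0.8}$, $\kappa=n^{-0.85}$, $T=\lceil n^{0.9}\rceil$ and any fixed $\nu$. For binary labels, the classifier $\mathbf 1\{F_T>0\}$ is then Bayes consistent, since its excess error is at most $2\|\psi(F_T)-f^*\|$.

## 4 Discussion

Subsampling does not by itself make greedy boosting universally consistent. It does give enough exploration when the random scores of small sets are kept below the order $\log n$, whether by a penalty or by bounded residuals.

The results have several limits. The positive theorems give no rates, and they use all three options in Condition 2. We do not know whether they hold with one subsample per tree, with in-bag leaves, or without shrinkage. The counterexamples have tied covariates and unbounded responses, and they do not cover column subsampling or $D>d$. The boundary case $\lambda_n\asymp n/\log n$ is also left open.

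## Appendix A. Proofs for inconsistency

Constants $c,C>0$ in this appendix may depend on $(d,b,\bar\theta)$.

### A.1 The square and its arms

Put $\varepsilon=1/(400(d+1)^2)$. The distributions for Theorems 1 and 4 are supported on the *square* $\Sigma=\{0,e_1,e_2,e_1+e_2\}$ and on $d$ *arms*. Arm $k$ consists of the points $x_{kj}=(j+1)e_k$, $j\ge1$, and has mass at most $\varepsilon$. The four points of $\Sigma$ share the remaining mass equally.

On $\Sigma$ we set $Y=(-1)^{x_1+x_2}$. On the arms, $Y$ has conditional mean zero. Within the support, arm $k$ is the half-space $\{x_k>1\}$, so $f^*$ has a version in $\mathcal F_2\subseteq\mathcal F_D$. If $F$ is constant on $\Sigma$, then
$$
\|F-f^*\|^2\ge\mathbb P(X\in\Sigma)=\|f^*\|^2\ge0.99.
$$
It therefore suffices to show that no selected cut ever separates $\Sigma$.

Consider the first cut that does so, made at a node $N\supseteq\Sigma$. The current predictor is still constant on $\Sigma$. Each of the at most $D-1$ cuts above $N$ removed points from at most one arm, so $N$ contains a whole arm. Within the support, every tail $\{x_{kj}:j\ge j_0\}$ of that arm is a side of a cut of $N$.

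For $1\le\ell\le m$, call a subsample *$\ell$-regular* if:

- each arm has $H\le2\varepsilon m$, and each point of $\Sigma$ has $H\ge m/8$;
- $|\sum_{X_i\in\Sigma'}\xi_iY_i|\le2\sqrt{m\ell}$ for each of the four coordinate halves $\Sigma'$ of $\Sigma$.

The summands in the second item are independent and centered under the joint law of data and subsample. By the Chernoff and Bernstein inequalities, regularity fails with probability at most $8e^{-\ell}+Ce^{-cm}$.

**Lemma 6.** *Let $F$ be constant on $\Sigma$, let $r_i=Y_i-F(X_i)$ and $\lambda\le\varepsilon m$, and let the subsample be $\ell$-regular. Suppose that a maximizing cut of a node $N\supseteq\Sigma$ separates $\Sigma$. Then there is $u\in\mathbb R$ such that, for every side $A$ of every cut of $N$,*
$$
|G(A)-uH(A)|\le C\sqrt{\ell\,(H(A)+\lambda)},\qquad |u+F(0)|\le C\sqrt{\ell/m}.
$$

*Proof.* Put $u=G(N)/(H(N)+2\lambda)$ and $\Gamma(A)=G(A)-uH(A)$. Then $\Gamma$ is additive and $\Gamma(N)=2\lambda u$. The score of a cut with sides $A,B$ equals
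$$
uG(N)+\frac{(\Gamma(A)-\lambda u)^2}{H(A)+\lambda}+\frac{(\Gamma(B)-\lambda u)^2}{H(B)+\lambda}.
$$
Let $s^2$ be the maximum over cuts of the sum of the last two terms. The trivial cut gives $\lambda|u|\le s\sqrt\lambda$. Hence every side satisfies
$$
|\Gamma(A)|\le2s\sqrt{H(A)+\lambda}. \tag{2}
$$
Applying (2) to the sides $N_k=N\cap\{x_k>1\}$ gives
$$
\Lambda:=2\lambda|u|+\sum_k|\Gamma(N_k)|\le(2d+2)s\sqrt{3\varepsilon m}.
$$
By additivity, $|\Gamma(\Sigma)|\le\Lambda$.

Let the maximizing cut $(A,B)$ divide $\Sigma$ into $\Sigma_0$ and $\Sigma_1$, and let $S_0,S_1$ be the corresponding in-bag sums of $Y$. Since $\Gamma(\Sigma_v)=S_v-(u+F(0))H(\Sigma_v)$, we have
$$
|u+F(0)|\,H(\Sigma)\le|S_0|+|S_1|+\Lambda\le4\sqrt{m\ell}+\Lambda. \tag{3}
$$
Each arm lies entirely on one side of this cut. Therefore
$$
|\Gamma(A)-\lambda u|=|\Gamma(B)-\lambda u|=\tfrac12|\Gamma(A)-\Gamma(B)|\le\tfrac12\big(|\Gamma(\Sigma_0)|+|\Gamma(\Sigma_1)|+\Lambda\big)\le4\sqrt{m\ell}+\Lambda .
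$$
Both sides have $H\ge m/4$, so
$$
s\le\sqrt{8/m}\,\big(4\sqrt{m\ell}+\Lambda\big)\le12\sqrt\ell+s/2,
$$
by the choice of $\varepsilon$. Thus $s\le24\sqrt\ell$, and (2) and (3) give the two claims. ∎

### A.2 Proof of Theorem 1

Give $x_{kj}$ mass $p_j=\varepsilon/(j(j+1))$, and let $Y=\pm j^b$ there with equal probabilities. Then $\mathbb E|Y|^p<\infty$ for $p<1/b$.

We may assume that $J$ is large, since otherwise the bound is vacuous. In particular, $\lambda\le m/J\le\varepsilon m$. For a small constant $c_0$, to be chosen last, set
$$
\ell=\lfloor c_0J^b\rfloor,\qquad q=\lfloor J/(2\ell)\rfloor\ge J/(4\ell),\qquad W=mq/J^2\ge\sqrt m .
$$
In each arm, divide the first $2\ell q$ points with $j\ge J$ into consecutive blocks $I_1,\dots,I_{2\ell}$ of $q$ points each. These points satisfy $\varepsilon/(4J^2)\le p_j\le\varepsilon/J^2$, and so $mp_j\ge c\sqrt m$.

**Counts.** At each such point, form as many disjoint pairs of observations with opposite responses as possible. For a given subsample, call a pair *active* if exactly one of its members is included. This has probability $2\theta(1-\theta)$.

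Apply Chernoff bounds to the data and then to the subsample. Outside an event of probability $CJe^{-c\sqrt m}$, every block $I$ has at least $cW$ active pairs, and
$$
cW\le H(I)\le CW,\qquad H(\{x_{kj}:j\ge J\})\le m/J\quad\text{for all }k. \tag{4}
$$

**Anti-concentration.** Condition on the data, on the current predictor, on the number of included members of each pair, and on the unpaired $\xi_i$. This fixes all the counts, and we suppose that they satisfy the bounds above.

The members of a pair have the same covariates. Hence $G(I)$ is a constant plus a sum of at least $cW$ independent signs with weights at least $J^b$. Different blocks are independent.

By Erdős (1945), a sum of $v$ independent signs with weights at least one falls in any open interval of length two with probability at most $v^{-1/2}$. So, for a small constant $c$,
$$
\sup_x\mathbb P\big(|G(I)-x|\le cJ^b\sqrt W\big)\le1/2 .
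$$
Condition also on the even-numbered blocks, and compare each odd block with the next one. With probability at least $1-d2^{-\ell}$, every arm has two blocks $I,I'$ with
$$
\left|\frac{G(I)}{H(I)}-\frac{G(I')}{H(I')}\right|\ge\frac{cJ^b}{\sqrt W}. \tag{5}
$$

**Conclusion.** At most $DT$ subsamples are drawn. With probability at least $1-CTe^{-c\ell}$, all of them are $\ell$-regular and satisfy (4) and (5).

On this event, suppose that $\Sigma$ is first separated at a node $N$, and take an arm contained in $N$. Each of its blocks is the difference of two tails with $H+\lambda\le2m/J$. Lemma 6 then gives
$$
\left|\frac{G(I)}{H(I)}-u\right|\le\frac{C\sqrt{\ell m/J}}{W}
$$
for every block. Together with (5), this yields
$$
J^b\le C\sqrt{\ell m/(JW)}=C\sqrt{\ell J/q}\le2C\ell .
$$
The constant $C$ here does not depend on $c_0$, so a small $c_0$ gives a contradiction. ∎

## Appendix B. Proofs for exploration

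Throughout, $r$ is fixed in regime (P) or (B), and $m$ is large enough that $z\ge1$. Write
$$
w(A)=\mu(A)+\alpha,\qquad Z(A)=\frac{|G(A)|}{\sqrt{H(A)+\lambda}}.
$$

### B.1 Fluctuations within a node

**Lemma 7.** *There is $K=K(d)\ge1$ such that the following holds when $m\ge K$. Let the $\xi_i$ be independent Bernoulli variables with means in $[\theta/2,\theta]$, and put $\bar g(A)=\mathbb EG(A)/m$. For any fixed node $N$, with probability at least $1/2$, every side $A$ of every cut of $N$ satisfies*
$$
\frac{\sqrt m\,|\bar g(A)|}{K}-K\ \le\ Z(A)\ \le\ K\left(\frac{\sqrt m\,|\bar g(A)|}{\sqrt{w(A)}}+z\right). \tag{6}
$$

*Proof.* The sides form $2d$ nested chains. Along each chain, $G-\mathbb EG$ and $H-\mathbb EH$ are partial sums of independent variables with total variance at most $m$. By Kolmogorov's inequality, all $4d$ processes are bounded in absolute value by $4\sqrt{dm}$ with probability at least $3/4$. On this event $H+\lambda\le3m$ for large $m$, which gives the lower bound.

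For the upper bound, note that $m\mu(A)/2\le\mathbb EH(A)\le m\mu(A)$.

In regime (P), $\lambda\ge m^{3/4}\ge8\sqrt{dm}$ for large $m$. Hence $H(A)+\lambda\ge mw(A)/2$, and the upper bound follows from $w(A)\ge z^{-2}$.

In regime (B), take $\tau=2^kz^2\le2m$ with an integer $k\ge0$, and restrict each chain to the sets with $m\mu(A)\le\tau$. By the maximal form of Bernstein's inequality, each restricted process exceeds $4z\sqrt\tau$ in absolute value with probability at most $2e^{-3z^2}=2(\log m)^{-3}$. There are $O(\log m)$ values of $\tau$. So for large $m$, with probability at least $3/4$, both deviations at every side $A$ are at most
$$
6z\max\big(\sqrt{m\mu(A)},\,z\big).
$$
If $m\mu(A)\ge576z^2$, then $H(A)\ge m\mu(A)/4$, and the upper bound follows. Otherwise $H(A)\le720z^2$, and $|G(A)|\le H(A)$ gives $Z(A)\le27z$. ∎

### B.2 One greedy cut

**Lemma 8.** *For each $b\in(0,1]$ there are $b'\in(0,1]$ and $C_b$, depending only on $(b,d,\bar\theta)$, such that the following holds when $m\ge C_b$. Let $A_0$ be a side of a cut of a fixed node $N$, and let $S$ be a set with $|\rho(A_0\cap S)|\ge b$. With probability at least $e^{-C_bz^2}$, every maximizing cut of $N$ has a side $A$ such that*
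$$
\text{(a)}\quad\frac{\rho(A)^2}{w(A)}\ge\frac1m\qquad\text{or}\qquad\text{(b)}\quad|\rho(A\cap S)|\ge b'.
$$

*Proof.* Set $k=32K^2/b$, $\delta=1/(2k^2)$ and $a=kz/\sqrt m$. For large $m$ we have $a\le1/2$.

*Truncation.* Let $\phi(M)=n^{-1}\sum_i|r_i|\mathbf 1\{|r_i|>M\}$. Since $\int_0^\infty\phi=\|r\|_n^2\le1$, some $M\in[1,e^{1/\delta}]$ satisfies $\phi(M)\le\delta/M$. Define
$$
s_i=\mathbf 1\{X_i\in S,\ |r_i|\le M\},\qquad \sigma(A)=\frac1n\sum_{X_i\in A}s_ir_i .
$$
For every set $A$,
$$
|\sigma(A)-\rho(A\cap S)|\le\delta/M,\qquad|\sigma(A)|\le Mw(A). \tag{7}
$$
In particular, $|\sigma(A_0)|\ge b/2$.

*Tilting.* For $\chi\in\{0,1\}$, let $\widetilde{\mathbb P}$ include observation $i$ independently with probability $\theta(1-\chi as_i)$. Under this law, $\bar g=\rho-\chi a\sigma$. The two possible values of $\bar g(A_0)$ differ by at least $ab/2$, so we can fix $\chi$ with $|\bar g(A_0)|\ge ab/4$.

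Let $E$ be the event of Lemma 7, so that $\widetilde{\mathbb P}(E)\ge1/2$. On $E$, the lower bound in (6) gives $Z(A_0)\ge8Kz-K\ge7Kz$. A maximizing cut has score at least $Z(A_0)^2$, so one of its sides $A$ has $Z(A)\ge3Kz$. Then $w(A)>0$, and the upper bound in (6) gives
$$
|\rho(A)|+a|\sigma(A)|\ge|\bar g(A)|\ge2z\sqrt{w(A)/m}.
$$
If $|\rho(A)|\ge z\sqrt{w(A)/m}$, then (a) holds. Otherwise
$$
\sigma(A)^2\ge\frac{w(A)}{k^2}\ge\frac{|\sigma(A)|}{Mk^2},
$$
so $|\sigma(A)|\ge2\delta/M$. By (7), (b) holds with $b'=\delta e^{-1/\delta}$.

*Change of measure.* By the Cauchy–Schwarz inequality,
$$
\frac14\le\mathbb P(E)\,\mathbb E\Big(\frac{d\widetilde{\mathbb P}}{d\mathbb P}\Big)^2=\mathbb P(E)\prod_i\Big(1+\frac{\chi\theta a^2s_i}{1-\theta}\Big)\le\mathbb P(E)\exp\Big(\frac{k^2z^2}{1-\bar\theta}\Big).
$$
Since $z\ge1$, this is the required bound. ∎

### B.3 Proof of Proposition 2

Choose half-spaces $U_1,\dots,U_D$ with $|\rho(U_1\cap\dots\cap U_D)|\ge\eta$. Put $S_k=U_{k+1}\cap\dots\cap U_D$, with $S_D=\mathbb R^d$. Let $N_0=\mathbb R^d$ and $b_0=\eta$, and define $b_k=(b_{k-1})'$ as in Lemma 8.

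Suppose that a node $N_{k-1}$ at depth $k-1$ satisfies $|\rho(N_{k-1}\cap S_{k-1})|\ge b_{k-1}$. The next subsample is independent of the earlier levels. Lemma 8 therefore applies conditionally, with $A_0=N_{k-1}\cap U_k$ and $S=S_k$. On its event, either a child satisfies (a), or a child $N_k$ satisfies $|\rho(N_k\cap S_k)|\ge b_k$. When $k=D$, the second alternative implies (a) for $m\ge2/b_D^2$, because $w\le2$.

Thus, with probability at least $\exp(-z^2\sum_{k<D}C_{b_k})$, some node $A$ satisfies (a). It is a union of at most $2^D$ leaves. The Cauchy–Schwarz inequality then gives
$$
Q\ge\frac{\rho(A)^2}{\mu(A)+2^D\alpha}\ge\frac{2^{-D}}m .
$$
Taking expectations completes the proof. ∎

## Appendix C. Proofs for consistency and sharpness

### C.1 The training loss

Let $\mathcal L(F)=n^{-1}\sum_iL(Y_i,F(X_i))$. For $g\in\mathcal F_D$, let $|g|_1$ be the infimum of $\sum_j|c_j|$ over representations $g=\sum_jc_j\mathbf 1_{A_j}$ by cells. Write $r_t$ and $Q_t$ for the residual vector and the gain in round $t$. Both of our losses are nonnegative and convex, with second derivative at most one.

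**Lemma 9.** *With full-sample leaves, $\Delta_t=\mathcal L(F_t)-\mathcal L(g)$ satisfies, for every $g$,*
$$
(1+\nu\kappa)\Delta_t\le\Delta_{t-1}+\nu\big(\kappa\langle r_t,g\rangle_n-Q_t/2\big). \tag{8}
$$
*Moreover, $\mathcal L(F_t^-)\le\mathcal L(0)$. If $\alpha\kappa>0$, then $|F_T|_1^2\le2^{D+3}\mathcal L(0)/(\alpha\kappa)$.*

*Proof.* We have $\langle r_t,h_t\rangle_n=Q_t$ and $\|h_t\|_n^2\le Q_t$. Smoothness and $\nu\le1$ give
$$
\mathcal L(F_t)\le\mathcal L(F_t^-)-\nu Q_t/2 .
$$
Convexity at $F_t^-$ gives
$$
\mathcal L(F_{t-1})\ge\mathcal L(F_t^-)-\nu\kappa\langle r_t,F_t^-\rangle_n,\qquad
\mathcal L(g)\ge\mathcal L(F_t^-)-\langle r_t,g-F_t^-\rangle_n .
$$
Add $\nu\kappa$ times the second inequality to the first, and use the previous display. This proves (8). Since $F_t^-$ is a convex combination of $F_{t-1}$ and $0$, induction gives $\mathcal L(F_t^-)\le\mathcal L(0)$.

Put $\omega=1/(1+\nu\kappa)\ge1/2$. Iterating (8) with $g=0$, and using $\mathcal L\ge0$, gives $\sum_t\omega^{T-t}\nu Q_t\le4\mathcal L(0)$. We also have
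$$
F_T=\sum_t\omega^{T-t}\nu h_t,\qquad|h_t|_1^2\le2^DQ_t/\alpha,\qquad\sum_t\omega^{T-t}\nu\le2/\kappa .
$$
The last claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma 10.** *Under the assumptions of Theorem 3 or Theorem 5,*
$$
\limsup_n\mathbb E\mathcal L(F_T)\le\inf_{g\in\mathcal F_D}\mathbb EL(Y,g(X)).
$$

*Proof.* Fix $g\in\mathcal F_D$ and $\eta\in(0,1]$. Let $v=\|Y\|_n$ for squared loss, and $v=1$ for cross-entropy. If $v=0$, all residuals vanish and (9) below is trivial. Otherwise, for large $n$, the vector $r_t/v$ is in regime (P) for squared loss, by Lemma 9, and in regime (B) for cross-entropy. Rescaling the residuals does not change the maximizing cuts.

In both cases $z^2=o(\log n)$, so $p:=e^{-C_\eta z^2}=n^{-o(1)}$. Also $\langle r_t,g\rangle_n\le|g|_1V(r_t)\le|g|_1v$. Let $\mathbb E_t$ denote expectation given the data and the earlier rounds. If $V(r_t)\ge\eta v$, Proposition 2 gives
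$$
\kappa\langle r_t,g\rangle_n-\tfrac12\mathbb E_tQ_t\le\kappa|g|_1v-\frac{pv^2}{2m}\le\frac{\kappa^2m|g|_1^2}{2p}.
$$
Otherwise the left side is at most $\kappa\eta|g|_1v$. In either case,
$$
\kappa\langle r_t,g\rangle_n-\tfrac12\mathbb E_tQ_t\le\kappa\Big(\eta|g|_1v+\frac{\kappa m|g|_1^2}{2p}\Big). \tag{9}
$$
Insert (9) into (8) and iterate. Since $\sum_{s\ge1}\omega^s\nu\kappa=1$,
$$
\mathbb E\Delta_T\le\omega^T\,\mathbb E\mathcal L(0)+\eta|g|_1\mathbb Ev+\frac{\kappa m|g|_1^2}{2p}.
$$
The first term tends to zero because $\nu\kappa T\to\infty$. The last is $O(n^{\beta-\gamma+o(1)})$, and $\mathbb Ev$ is bounded. Let $n\to\infty$ and then $\eta\to0$. ∎

### C.2 Proof of Theorem 3

We use two standard results.

**(U)** For a class of functions with values in $[0,B]$, the probability that some empirical mean differs from its expectation by more than $e$ is at most
$$
8\,\mathbb E\mathcal N_1(e/8)\exp\big(-ne^2/(128B^2)\big).
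$$
Here $\mathcal N_1$ is the empirical $L_1$ covering number (Györfi et al., 2002, Theorem 9.1).

**(H)** Suppose that a class bounded by one has $L_2(P)$ covering numbers at most $C\epsilon^{-v}$ for $0<\epsilon<1$. Then its convex hull has log covering numbers at most $C'\epsilon^{-2v/(v+2)}$, where $C'$ depends only on $C$ and $v$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).

For any probability measure $P$, there are $O(dD/\epsilon^2)$ half-spaces that approximate every half-space within mass $\epsilon^2/D$. The signed indicators of cells therefore satisfy (H) with $v=2D$. Hence $\{F:|F|_1\le R\}$ has log covering numbers at most $C(R/\epsilon)^{2D/(D+1)}$, uniformly in $P$.

By Markov's inequality, $\mathcal L(0)\le\log^3n$ outside an event of probability $O(\log^{-3}n)$. On this event, Lemma 9 gives $|F_T|_1\le R$ with $R^2=Cn^\gamma\log^4n$.

Put $M=\log n$. The loss $([y]_M-[u]_M)^2$ is bounded by $4M^2$ and is $4M$-Lipschitz in $u$. Apply (U) to these losses over $\{|F|_1\le R\}$, with accuracy $1/\log n$. The log covering number is at most $n^{\gamma D/(D+1)+o(1)}$, and $\gamma D/(D+1)<1$. The failure probability is therefore smaller than every power of $1/n$.

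The exceptional events contribute $O(M^2/\log^3n)=o(1)$ to the expected loss. Truncation is a contraction, so
$$
\mathbb E\big([Y]_M-\widehat F_n(X)\big)^2\le2\,\mathbb E\mathcal L(F_T)+o(1).
$$
Finally, $\mathbb E(Y-[Y]_M)^2\to0$. Lemma 10 and the triangle inequality give the risk bound. When $D\ge d$, density of $\mathcal F_D$ makes its right side equal to $\mathbb E(Y-f^*(X))^2$. ∎

### C.3 Proof of Theorem 4

Use the support of Section A.1, and let $T_n\le n^a$ for large $n$. Constants here may depend on $(d,\theta,a)$.

**The distribution.** For sample sizes $3\le n_1<n_2<\cdots$, put $q_j=\max(\alpha_{n_j},n_j^{-1/2})$ and $N_j=n_jq_j$. Since $\liminf\alpha_n\log n=0$, we can choose the $n_j$ recursively, with $n_0=1$, so that
$$
jq_j\log n_j\le\varepsilon2^{-j},\qquad n_{j-1}q_j\le2^{-j},\qquad j+\sum_{i<j}i\log n_i\le\sqrt{\log n_j}.
$$
Give $x_{kj}$ mass $q_j$. At this point, let
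$$
Y=y_j(B-1/N_j),\qquad B\sim\text{Bernoulli}(1/N_j),\qquad y_j^2=jN_j\log n_j .
$$
The conditional mean is zero and the conditional variance is at most $j\log n_j$. Each arm has mass at most $\varepsilon$, and $\mathbb EY^2\le1+d\varepsilon$.

**The sample.** Take $n=n_j$ and let $j\to\infty$. Let $\Pi$ be the empirical orthogonal projection onto functions of $X$ that are constant on $\Sigma$. With probability tending to $e^{-d}$, the following all hold:

1. No observation falls at a point $x_{ki}$ with $i>j$.
2. Each $x_{kj}$ carries a number of observations within $N_j^{2/3}$ of $N_j$.
3. At each $x_{kj}$, exactly one observation has $B=1$.
4. $n\|\Pi Y\|_n^2\le\frac14\log n$.

Indeed, item 1 fails with probability at most $d2^{-j}$, and item 2 holds with probability tending to one because $N_j\ge\sqrt n$. The $d$ counts in item 3 converge to independent Poisson variables of mean one.

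For item 4, the square and the points with $i<j$ contribute at most $1+d\sqrt{\log n}$ in expectation, so Markov's inequality applies to them. Under items 2 and 3, each $x_{kj}$ contributes at most $2y_j^2N_j^{-5/3}=o(1)$.

Set $\ell=(a+1)\log n$. Outside a further event of vanishing probability, every subsample in the run is $\ell$-regular and satisfies $|H(\{x_{kj}\})-\theta N_j|\le N_j^{2/3}$ for all $k$.

**The square is never separated.** On these events, suppose that $\Sigma$ is first separated at a node $N$, with current predictor $F$. By Lemma 9, $\|Y-F\|_n\le\|Y\|_n$. As $F$ is constant on $\Sigma$, this gives $\|F\|_n^2\le2\langle\Pi Y,F\rangle_n$, and hence $n\|F\|_n^2\le\log n$. In particular,
$$
|F(x_{kj})|\le C\sqrt{\log n/N_j},\qquad|F(0)|\le C\sqrt{\log n/n}.
$$

Take an arm $k$ contained in $N$. By item 1, its tail from index $j$ contains only the observations at $x_{kj}$. We have $\lambda\le\min(N_j,\varepsilon m)$, so Lemma 6 applies to this tail. Together with the last display, it bounds the absolute in-bag mean of $Y$ at $x_{kj}$ by $C\sqrt{\log n/N_j}$.

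On the other hand, let $\xi_*$ indicate whether the one observation with $B=1$ is included. The in-bag mean equals
$$
\frac{y_j}{N_j}\left(\frac{\xi_*N_j}{H(\{x_{kj}\})}-1\right).
$$
The bracket is $-1$ or $1/\theta-1+o(1)$, and $y_j/N_j=\sqrt{j\log n/N_j}$. This is a contradiction for large $j$. ∎

### C.4 Proof of Theorem 5

Fix $M>0$. The function $F_T$ lies in the span of at most $k=2^DT$ cell indicators. On any $n$ points there are at most $(2d(n+1))^D$ distinct cells, and hence at most $(2d(n+1))^{Dk}$ such spans.

After truncation at $M$, a space of dimension at most $k$ has empirical $L_1$ covering number at most $C(M,\epsilon)^{k+1}$ at radius $\epsilon$ (Györfi et al., 2002, Theorems 9.4 and 9.5). The total log covering number is therefore $O(T\log n)=o(n)$. The truncated loss is bounded and Lipschitz, so (U) shows that its uniform deviation tends to zero in expectation.

Since $\partial_uL(y,u)=\psi(u)-y$ and $y\in[0,1]$, we have $L(y,[u]_M)\le L(y,u)+e^{-M}$. Let $L^*$ be the infimum of the risk over all measurable predictors. It equals the infimum over bounded predictors. By density and the Lipschitz property, it also equals the infimum over $\mathcal F_D$. Lemma 10 therefore gives
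$$
\limsup_n\mathbb EL\big(Y,[F_T(X)]_M\big)\le L^*+e^{-M}.
$$
The excess cross-entropy is an average of Bernoulli relative entropies. By Pinsker's inequality,
$$
\limsup_n\mathbb E\|\psi([F_T]_M)-f^*\|^2\le e^{-M}/2 .
$$
Since $|\psi(F_T)-\psi([F_T]_M)|\le e^{-M}$, letting $M\to\infty$ completes the proof. ∎
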